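# Reducing Marginal Inference to MAP in Structured Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the log-partition function of every discrete model can be computed, up to an arbitrarily small error per variable, from one maximum a-posteriori (MAP) problem of the same kind. This problem consists of a constant number of copies of the model, which share some of their variables and receive random unary potentials. Nothing is assumed about the graph, the size of the regions or the strength of the potentials. Consequently, for every family of potentials that allows unary terms and positive weights, marginal inference and MAP inference have the same approximability. We obtain a convex upper bound for Potts models on all graphs that is tight up to a factor of two in the couplings, which is optimal under the Unique Games Conjecture, together with an agnostic guarantee for learning conditional random fields. Lastly, we prove that latent variables cannot always reduce attractive potentials of order $n\ge4$ to order $n-1$, at any temperature. Thus the clone of log-supermodular functions is not finitely generated, which answers a question of Bulatov, Dyer, Goldberg, Jerrum and McQuillan.

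## 1 Introduction

Learning a structured predictor requires a computation over exponentially many labelings. Structured support vector machines (SVMs) maximize a score over these labelings, while conditional random fields (CRFs) sum its exponential. Hazan, Schwing, McAllester and Urtasun (2012) treat the two together through a temperature parameter. They replace the resulting loss by a decomposed upper bound, which can be minimized while interleaving learning and inference. Their algorithm reaches the optimum of the bound at positive temperature, but the bound may be far from the likelihood.

This reflects a general difference between the two computations. For maximization there is a mature theory of relaxations, rounding schemes and matching hardness results. Summation adds an entropy term, which is usually regarded as a second, separate obstacle (Wainwright and Jordan, 2008). Standard convex approximations of the entropy can err by a constant per variable even when maximization is easy.

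We show that this second obstacle reduces to the first. For every $\delta>0$ and every number of labels, we turn a model on $n$ variables into a random MAP problem that is larger by a constant factor. Its expected value exceeds the log-partition function by at most $\delta n$, and its solution provides a sample within Kullback–Leibler divergence $\delta n$ of the Gibbs distribution. The construction only copies potentials, identifies variables and adds unary terms. Therefore MAP guarantees for the original family of potentials remain applicable. The constant factor is doubly exponential in a power of $1/\delta$, so the results concern what is possible in polynomial time and are not a practical recipe.

Section 2 recalls the necessary background and Section 3 proves the reduction. Section 4 derives the equivalence of the two inference problems and the convex bounds. Section 5 applies these bounds to learning, and Section 6 treats latent variables. Earlier work is discussed in Section 7.

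## 2 Background

We consider labelings $y\in[q]^n$, where $q\ge2$. A model is a function $\theta:[q]^n\to\mathbb R\cup\{-\infty\}$ that is finite somewhere. In a graphical model it is a sum of potentials $\theta_r(y_r)$ over regions $r\subseteq[n]$. Its partition function and Gibbs distribution are
$$Z(\theta)=\sum_y e^{\theta(y)},\qquad p_\theta(y)=e^{\theta(y)}/Z(\theta).$$
Logarithms are natural. For every random labeling $Y$ with law $\nu$,
$$\mathbb E\,\theta(Y)+H(Y)=\log Z(\theta)-\mathrm{KL}(\nu\,\|\,p_\theta).\tag{1}$$

### 2.1 Random perturbations

All Gumbel variables below have unit scale and mean zero. Their variance is $\pi^2/6$, and
$$\log\mathbb E e^{\lambda\gamma}=\sum_{k\ge2}\frac{\zeta(k)}{k}\lambda^k\le2\lambda^2,\qquad 0\le\lambda\le\tfrac12.\tag{2}$$
Let $p$ be a distribution on $[q]$ and let $\gamma(1),\dots,\gamma(q)$ be independent Gumbel variables. Then $\max_l\{\log p(l)+\gamma(l)\}$ is again a Gumbel variable, and the maximizer has law $p$.

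Hazan and Jaakkola (2012) apply this fact one variable at a time, and express $\log Z$ by $n$ alternations of expectation and maximization. Revealing all perturbations at once gives an upper bound that needs a single maximization. Its gap can be linear in $n$. For example, if disjoint pairs of variables are forced to be equal, each pair contributes $\mathbb E\log\sum_l e^{\gamma(l)}>\log q$. We will show that a constant number of alternations makes the gap per variable small for every model.

### 2.2 Change of measure

We use the Donsker–Varadhan inequality: for probability laws $P,Q$ and $\lambda>0$,
$$\mathbb E_PX\le\frac{\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^{\lambda X}}{\lambda}.\tag{3}$$
In particular, if $\log\mathbb E_Qe^{\lambda X}\le\lambda^2v/8$ for all $\lambda>0$, then
$$\mathbb E_PX\le\sqrt{v\,\mathrm{KL}(P\|Q)/2}.\tag{4}$$
This hypothesis holds with $v=mL^2$ for a sum of $m$ martingale differences, each conditionally confined to an interval of length $L$. It also holds for a centered sum of $m$ numbers sampled without replacement from a list in $[0,L]$ (Hoeffding, 1963).

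## 3 Entropy bounds and replicated models

Fix $\delta\in(0,1]$ and set
$$K=\Big\lceil\frac{8(2+\log q)}{\delta}\Big\rceil,\quad L=\log(qK),\quad J=\Big\lceil\frac{128KL^2\log q}{\delta^2}\Big\rceil,\quad T=K^J,\quad N=\Big\lceil\frac{32qT}{\delta^2}\Big\rceil.$$
These numbers depend only on $q$ and $\delta$.

> **The replicated model**
>
> 1. Add fewer than $T$ dummy indices, so that the number of indices is divisible by $T$. Split them uniformly at random into ordered batches $B=(B_1,\dots,B_T)$ of equal size.
> 2. Take the complete $N$-ary tree of depth $T$. A node $a$ at depth $t\ge1$ holds a copy $y_{a,i}$ of each non-dummy variable $i\in B_t$, with independent Gumbel variables $\gamma_{a,i}(1),\dots,\gamma_{a,i}(q)$.
> 3. The path to a leaf $\ell$ contains one copy of every variable. Let $y^\ell\in[q]^n$ be their labels and let $\gamma^\ell(y^\ell)$ be the sum of their perturbations $\gamma_{a,i}(y_{a,i})$. For a labeling $\mathbf y$ of all the copies, set
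> $$\Theta(\mathbf y)=N^{-T}\sum_{\ell}\big(\theta(y^\ell)+\gamma^\ell(y^\ell)\big).$$

Thus $\Theta$ consists of $N^T$ scaled copies of each original potential, together with unary terms.

A *rule* is any map, possibly randomized, from $(B,\gamma)$ to a labeling $\mathbf y$. Its *output* $Y$ is $y^\ell$ at an independent uniform leaf $\ell$, and its *gain* is $\mathbb E\gamma^\ell(y^\ell)$. Every rule satisfies
$$\mathbb E\,\Theta(\mathbf y)=\mathbb E\,\theta(Y)+\text{gain}.\tag{5}$$
Comparing with (1), our task is to identify the best possible gain with the entropy. We begin with the direction that follows from the sequential Gumbel identity.

**Lemma 1.** *For every distribution $p$ on $[q]^n$ there is a rule which, conditionally on any value of $B$, has output law $p$ and gain $H(p)$.*

**Proof:** Order the variables by batch, and by index within a batch. Going down the tree, let $y_{a,i}$ maximize
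$$\gamma_{a,i}(l)+\log p(y_i=l\mid\text{the earlier labels on the path}).$$
Each path is then a sequential sample from $p$. Each maximum has conditional mean zero, so the expected perturbation of the chosen label equals its conditional entropy. These entropies sum to $H(p)$. $\square$

The converse is harder, since a rule may coordinate all the variables of a batch. We need to know that predicting them separately loses little, even when the labeling was chosen after seeing the batches. Denote by $P_i$ the set of variables in batches preceding that of $i$.

**Lemma 2.** *Let $Y\in[q]^n$ have an arbitrary joint distribution with $B$. Then*
$$\sum_{i=1}^nH(Y_i\mid B,Y_{P_i})\le H(Y)+\delta n/2.$$

**Proof:** If $n\le T$, each batch contains at most one variable, and the left side equals $H(Y\mid B)$. Otherwise, give the dummy indices a constant label. This at most doubles $n$, so it suffices to prove the bound with error $\delta n/4$ when $T$ divides $n$.

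*Choosing a scale.* For $0\le j\le J$, let $\Pi_j$ be the ordered partition into $K^j$ equal parts obtained by merging consecutive batches. By the chain rule,
$$\sum_{j=0}^{J-1}I(Y;\Pi_{j+1}\mid\Pi_j)=I(Y;B)\le n\log q.$$
Fix $j$ whose term is at most $\iota=n\log q/J$. Call the parts of $\Pi_j$ *blocks* and those of $\Pi_{j+1}$ *cells*. Every block consists of $K$ consecutive cells of a common size $s$.

Order each cell uniformly using fresh randomness. This gives an ordering $\omega_b$ of each block $b$. Given $\Pi_j$, these orderings are independent and uniform, and $I(Y;\omega\mid\Pi_j)\le\iota$. Let $P$ be the law of $(Y,\Pi_j,\omega)$. Let $Q$ be the law obtained by making $Y$ and $\omega$ conditionally independent given $\Pi_j$. Then $\mathrm{KL}(P\|Q)\le\iota$.

*Predicting sequentially.* Let $\nu$ be the conditional law of $Y$ given $\Pi_j$. For $0\le r<Ks$, let $S_{b,r}$ consist of all blocks preceding $b$ and the first $r$ elements of $b$. For $i\in b\setminus S_{b,r}$ define the prediction loss
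$$h_{b,r}(i)=-\log\Big(\big(1-\tfrac1K\big)\,\nu(Y_i\mid Y_{S_{b,r}})+\tfrac1{qK}\Big)\in[0,L].$$
Let $\bar h_{b,r}$ be its average over these $i$, and put
$$X=\sum_{b,r}h_{b,r}(\omega_b(r+1)),\qquad M=\sum_{b,r}\bar h_{b,r}.$$
The conditional probabilities in $X$ multiply to $\nu(Y)$, whatever the ordering. Hence $X\le-\log\nu(Y)+2n/K$ and $\mathbb E_PX\le H(Y)+2n/K$.

Under $Q$, given $(Y,\Pi_j)$, each successive element is uniform among those remaining in its block. Therefore $M-X$ is a sum of $n$ martingale differences with ranges of length $L$. By (4),
$$\mathbb E_PM\le H(Y)+2n/K+L\sqrt{n\iota/2}.\tag{6}$$

*Predicting with a delay.* For $0\le r<(K-1)s$, let $D_{b,r}$ be the cell that follows the one containing $\omega_b(r+1)$. Put
$$\Delta_r=\sum_b\Big(\sum_{i\in D_{b,r}}h_{b,r}(i)-s\bar h_{b,r}\Big).$$
Under $Q$, condition on $Y$, on $\Pi_j$ and on the first $r$ elements of every block. This determines the functions $h_{b,r}$. The sets $D_{b,r}$ are then independent uniform $s$-subsets of the remaining elements of their blocks, and their sizes sum to $n/K$. By (4), $\mathbb E_P\Delta_r\le L\sqrt{n\iota/(2K)}$. Since the losses are nonnegative, the quantity
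$$X'=\frac1s\sum_{r<(K-1)s}\ \sum_b\ \sum_{i\in D_{b,r}}h_{b,r}(i)$$
is at most $M+\frac1s\sum_r\Delta_r$. Thus
$$\mathbb E_PX'\le\mathbb E_PM+L\sqrt{Kn\iota/2}.\tag{7}$$

Every variable $i$ outside the first cell of its block contributes to $X'$ an average of $s$ prediction losses. In each of them $S_{b,r}$ lies in earlier cells, so $S_{b,r}\subseteq P_i$. Predict the $n/K$ variables in first cells by the uniform distribution. All these predictions are functions of $(B,\omega,Y_{P_i})$, and $\omega$ is independent of $Y$ given $B$. Since conditional entropy is the least achievable expected logarithmic loss,
$$\sum_iH(Y_i\mid B,Y_{P_i})\le\mathbb E_PX'+\frac{n\log q}{K}.$$
By (6) and (7), the right side is at most
$$H(Y)+n\Big(\frac{2+\log q}{K}+L\sqrt{\frac{2K\log q}{J}}\Big)\le H(Y)+\frac{\delta n}{4}.\qquad\square$$

A rule also sees the perturbations of later batches. This is of little use, because each label must serve $N$ independent continuations.

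**Lemma 3.** *The gain of every rule is at most $H(Y)+\delta n$.*

**Proof:** Fix $t$. Let $g$ denote the perturbations at the node of depth $t$ on the random path, and let $Y_{<t}$ denote the output labels of the earlier batches.

Condition on $B$ and on the parent of this node. The perturbations at its $N$ children are independent, so their mutual informations with $Y_{<t}$ sum to at most $n\log q$. The path takes an independent uniform child. Given $B$, the vector $g$ is independent of the identities of the parent and the child. Therefore
$$I(g;Y_{<t}\mid B)\le n\log q/N.$$

For a non-dummy $i\in B_t$, let $p_i$ be the conditional law of $Y_i$ given $(B,Y_{<t})$. Pointwise,
$$g_i(Y_i)\le-\log p_i(Y_i)+G_i,\qquad G_i=\max_l\{g_i(l)+\log p_i(l)\}.$$
If $g$ were independent of $Y_{<t}$ given $B$, the $G_i$ would be independent Gumbel variables. Let $n_t$ be their number. Equations (2) and (3), with $\lambda=\delta/8$, give
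$$\mathbb E\sum_iG_i\le2\lambda\,\mathbb En_t+\frac{n\log q}{\lambda N}.$$
Summing over $t$, the gain is at most
$$\sum_iH(Y_i\mid B,Y_{P_i})+\frac{\delta n}{4}+\frac{8Tn\log q}{\delta N}.$$
The last term is at most $\delta n/4$, and Lemma 2 completes the proof. $\square$

None of these lemmas involves the model. Combining them gives the reduction.

**Theorem 4.** *For every model $\theta$ on $[q]^n$,*
$$\log Z(\theta)\le\mathbb E\max\Theta\le\log Z(\theta)+\delta n,\qquad \mathbb E\big|\max\Theta-\log Z(\theta)\big|\le2\delta n.$$
*Moreover, the output law $\nu$ of any rule satisfies*
$$\mathrm{KL}(\nu\,\|\,p_\theta)\le\log Z(\theta)-\mathbb E\,\Theta(\mathbf y)+\delta n.\tag{8}$$
*In particular, a random leaf of a MAP labeling has divergence at most $\delta n$ from $p_\theta$.*

**Proof:** Lemma 1 with $p=p_\theta$ shows that $\mathbb E[\max\Theta\mid B]\ge\log Z(\theta)$ for every $B$. Equations (1) and (5) and Lemma 3 give (8). Applying (8) to a maximizing rule gives both the upper bound on $\mathbb E\max\Theta$ and the sampling statement.

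The maximum is $N^{-t}$-Lipschitz in each Gumbel variable at depth $t$. By the Efron–Stein inequality,
$$\operatorname{Var}(\max\Theta\mid B)\le\frac{\pi^2}{6}\sum_tN^t\,q\,n_t\,N^{-2t}\le\frac{2qn}{N}\le\delta^2n^2.$$
The variable $\mathbb E[\max\Theta\mid B]-\log Z(\theta)$ is nonnegative with mean at most $\delta n$. The triangle inequality gives the remaining claim. $\square$

## 4 The complexity of approximate inference

MAP guarantees take many forms: exact, additive, multiplicative, or relative to a weakened model. A single definition covers them. A *template* $\Gamma$ is a finite set of pairs $(\phi^-,\phi^+)$ of potentials over the labels $[q]$, with values in $\mathbb Q\cup\{-\infty\}$ and $\phi^-\le\phi^+$. An instance places pairs from $\Gamma$ on regions, with positive rational weights, and specifies rational unary potentials. It defines two models $\theta^-\le\theta^+$ with the same unary terms. We assume that $\theta^-$ is finite somewhere. Exact inference is the case $\phi^-=\phi^+$.

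**Theorem 5.** *For every template the following are equivalent.*

1. *A randomized polynomial time algorithm, given an instance and a rational $\eta>0$, outputs a number in $[\max\theta^--\eta,\ \max\theta^++\eta]$.*
2. *For every $\delta>0$, a randomized polynomial time algorithm outputs a number in $[\log Z(\theta^-)-\delta n,\ \log Z(\theta^+)+\delta n]$.*
3. *An algorithm as in item 2 exists for some $\delta>0$.*

*In each case the success probability is at least $2/3$.*

**Proof:** Assume item 1. Taking medians raises its success probability to $0.99$. We may assume $\delta\le1$. Replicate both models with accuracy $\delta'=\delta/50$, using the same batches and perturbations. The pair $(\Theta^-,\Theta^+)$ is again an instance of $\Gamma$ once the perturbations are rounded to rationals. Rounding to precision $\delta'$ changes every value by at most $\delta'n$.

By Theorem 4 and Markov's inequality, with probability at least $0.9$ both unrounded maxima are within $40\delta'n$ of their log-partition functions. Running the algorithm with $\eta\le\delta'n$ proves item 2, which implies item 3.

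Finally,
$$\max\theta\le\beta^{-1}\log Z(\beta\theta)\le\max\theta+\beta^{-1}n\log q.$$
So item 3, applied after scaling the instance by a rational $\beta\ge n(\log q+\delta)/\eta$, gives item 1. $\square$

For learning we want an estimate that is also a convex upper bound. We obtain it from the usual local relaxation. Write $\mathrm{LP}(\Theta)$ for the largest expected score of beliefs on the variables and regions of $\Theta$ that agree on their single-variable marginals. Define
$$A(\theta)=\mathbb E\,\mathrm{LP}(\Theta).$$

A *rounding scheme* is a random map $R$ from distributions on $[q]$ to labels, such that $R(b)$ has law $b$. It has *ratio* $\alpha\ge1$ for a cost $c_r$ if every belief $b_r$, with marginals $(b_i)_{i\in r}$, satisfies
$$\mathbb E\,c_r\big((R(b_i))_{i\in r}\big)\le\alpha\sum_{y_r}b_r(y_r)c_r(y_r).$$

**Theorem 6.** *Let $\theta=\sum_i\theta_i-\sum_rc_r$ be finite, and suppose that one rounding scheme has ratio $\alpha$ for all its costs. Put $\theta^{(\alpha)}=\sum_i\theta_i-\alpha^{-1}\sum_rc_r$. Then $A$ is convex in the potentials, and*
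$$\log Z(\theta)\le A(\theta)\le\log Z(\theta^{(\alpha)})+\delta n.$$

**Proof:** The function $A$ is an expectation of maxima of affine functions. The lower bound follows from $\mathrm{LP}(\Theta)\ge\max\Theta$ and Theorem 4.

For the upper bound, round all variable copies of an optimal solution with the same $R$. In expectation this preserves the unary terms, including the perturbations, and multiplies the costs by at most $\alpha$. Hence $\mathrm{LP}(\Theta)\le\max\Theta^{(\alpha)}$, where $\Theta^{(\alpha)}$ is the replication of $\theta^{(\alpha)}$. Apply Theorem 4 again. $\square$

A cost over ordered labels is submodular if $c(y\vee y')+c(y\wedge y')\le c(y)+c(y')$. A Potts cost is a nonnegative multiple of the indicator that the labels in its region are not all equal.

**Corollary 7.** *Theorem 6 holds with $\alpha=1$ for submodular costs, and with $\alpha=k$ for Potts costs on regions of size at most $k$. For pairwise Potts models and $1\le\alpha<2-2/q$, no randomized polynomial time algorithm outputs a number in $[\log Z(\theta)-\delta n,\ \log Z(\theta^{(\alpha)})+\delta n]$, assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.*

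**Proof:** For submodular costs, let $R(b)$ be the quantile of $b$ at a common uniform level. This coupling minimizes the expectation of every submodular function among couplings with the given marginals (Lorentz, 1953).

For Potts costs we use the rounding of Kleinberg and Tardos (2002). Draw independent uniform pairs $(l,t)\in[q]\times[0,1]$, and let $R(b)$ be the first $l$ with $t<b(l)$. Put $d=1-\sum_l\min_ib_i(l)$. Under any $b_r$, the labels disagree with probability at least $d$. After rounding, they all agree with probability at least
$$\frac{\sum_l\min_ib_i(l)}{\sum_l\max_ib_i(l)}\ge\frac{1-d}{1+(k-1)d}\ge1-kd.$$

For the last claim, take nonnegative unary costs and let $\mathrm{OPT}=-\max\theta$. Then $\max\theta^{(\alpha)}\le-\mathrm{OPT}/\alpha$. By Theorem 5, the supposed algorithm would approximate $\mathrm{OPT}$ within a factor $\alpha$, up to an arbitrarily small additive error. Under the Unique Games Conjecture, approximating metric labeling within any factor below the integrality gap of its local (earthmover) relaxation is NP-hard (Manokaran et al., 2008). For the uniform metric on $q$ labels this gap is at least $2-2/q$ (Kleinberg and Tardos, 2002). $\square$

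## 5 The dual aspects of learning with replicated models

Consider a CRF with parameters $w=(u,v)$, where $v\ge0$:
$$\theta_{x,w}(y)=\sum_i\langle u,\phi_i(x,y_i)\rangle-c_v(x,y),\qquad c_v(x,y)=\sum_r\langle v,\psi_r(x,y_r)\rangle.$$
Assume that one rounding scheme has ratio $\alpha$ for every coordinate of every $\psi_r(x,\cdot)$. Assume also that, for every $x$,
$$\sum_i\max_{y_i}\|\phi_i(x,y_i)\|_2+\sum_r\max_{y_r}\|\psi_r(x,y_r)\|_2\le\rho.$$
For an arbitrary distribution of examples, the log-loss is $\mathcal L(w)=\mathbb E[\log Z(\theta_{x,w})-\theta_{x,w}(y)]$.

Draw a set $\mathcal S$ of $m$ independent examples. Give each its own batches and perturbations, and keep them fixed during learning. Let $\hat w$ minimize
$$\frac1m\sum_{(x,y)\in\mathcal S}\big(\mathrm{LP}(\Theta_{x,w})-\theta_{x,w}(y)\big)+\frac C2\|w\|_2^2,\qquad v\ge0,\tag{9}$$
where $C>0$. Linear programming duality gives
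$$\mathrm{LP}(\Theta)=\min_\lambda\Big\{\sum_j\max_{y_j}\Big(\Theta_j(y_j)-\sum_{r\ni j}\lambda_{j\to r}(y_j)\Big)+\sum_r\max_{y_r}\Big(\Theta_r(y_r)+\sum_{j\in r}\lambda_{j\to r}(y_j)\Big)\Big\},$$
where $j$ and $r$ range over the replicated variables and regions.

Thus (9) is a joint convex minimization over parameters and messages. It has the form of the zero-temperature program of Hazan et al. (2012), written on the replicated graph, with the perturbations in place of the task loss. For fixed $q$ and $\delta$, and features given by tables, it is a convex quadratic program of polynomial size. Although it has the form of a structured SVM, it controls the true likelihood.

**Theorem 8.** *For every $w=(u,v)$ with $v\ge0$,*
$$\mathbb E\,\mathcal L(\hat w)\le\mathcal L(w)+(\alpha-1)\,\mathbb E\,c_v(x,y)+\delta n+\frac{C\alpha^2}{2}\|w\|_2^2+\frac{8\rho^2}{Cm}.$$

**Proof:** Let $\bar{\mathcal L}(w)=\mathbb E[A(\theta_{x,w})-\theta_{x,w}(y)]$. By Theorem 6, $\mathcal L\le\bar{\mathcal L}$.

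Each loss in (9) is convex and $2\rho$-Lipschitz, and the objective is $C$-strongly convex. Replacing one example, together with its replication, therefore moves $\hat w$ by at most $4\rho/(Cm)$. By the stability argument of Bousquet and Elisseeff (2002), $\bar{\mathcal L}(\hat w)$ exceeds the empirical loss of $\hat w$ by at most $8\rho^2/(Cm)$ in expectation. Comparing with $w'=(u,\alpha v)$ gives
$$\mathbb E\,\bar{\mathcal L}(\hat w)\le\bar{\mathcal L}(w')+\frac C2\|w'\|_2^2+\frac{8\rho^2}{Cm}.$$
Theorem 6 gives $A(\theta_{x,w'})\le\log Z(\theta_{x,w})+\delta n$. Since $\theta_{x,w'}(y)=\theta_{x,w}(y)-(\alpha-1)c_v(x,y)$ and $\|w'\|_2\le\alpha\|w\|_2$, the claim follows. $\square$

For submodular costs this approaches the best log-loss per variable, without assuming that the model is correct. For pairwise Potts models, the term that remains is the boundary cost that the competing predictor assigns to the true labeling.

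## 6 Extensions: latent variables and the size of regions

The reduction also transfers impossibility results from maximization to summation. We apply it to the question of whether large regions can be replaced by small regions and latent variables.

A model is *attractive of order $k$* if its variables have finite, totally ordered label sets and $-\theta$ is a sum of finite submodular costs, each on at most $k$ variables. Suppose it has $n$ binary visible variables, identified with a set $S\subseteq[n]$, and any number of latent variables $z$. Its *marginal cost* at temperature $\epsilon$ is
$$-\epsilon\log\sum_z e^{\theta(S,z)/\epsilon},$$
which is read as $-\max_z\theta(S,z)$ when $\epsilon=0$.

For $n\ge4$ define
$$f(\emptyset)=0,\qquad f(\{1,2\})=4,\qquad f(S)=\min\{|S|+1,4\}\ \text{ otherwise}.$$
Adding an element increases $f$ by $2$ at the empty set, by $1$ or $2$ at a singleton, by $0$ or $1$ at a pair, and by $0$ at larger sets. Hence $f$ is submodular.

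**Theorem 9.** *For every $n\ge4$ and $\epsilon\ge0$, the marginal cost of every attractive model of order $n-1$ differs from $f$ by at least $1/(100n^3)$ on some set.*

**Proof:** For $\epsilon>0$, apply Theorem 4 to the latent variables of $\theta/\epsilon$. Use the same replication for all $2^n$ visible sets, and let $\delta\to0$. The replicated models are attractive of order $n-1$. So the marginal cost is a uniform limit of marginal costs at temperature zero, and it suffices to treat $\epsilon=0$.

Let $F=-\theta=\sum_rF_r$, and suppose that its marginal cost is within $\eta$ of $f$. For a full assignment $X$ with visible part $S$, define its excess
$$e(X)=F(X)-f(S)+\eta\ge0.$$
For each $S$, choose $X_S$ with visible part $S$ and excess at most $2\eta$. Put
$$I_r(X,X')=F_r(X)+F_r(X')-F_r(X\vee X')-F_r(X\wedge X')\ge0,\qquad I=\sum_rI_r.$$

Call two sets *tight* if $f$ satisfies the submodular inequality on them with equality. Nested sets are tight, and so are $\{1\},\{2\}$. For distinct $p,p',s$, the pairs $\{p,s\},\{p',s\}$ are tight provided that neither is $\{1,2\}$. Whenever the visible parts are tight,
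$$e(X\vee X')+e(X\wedge X')+I(X,X')=e(X)+e(X').\tag{10}$$

*One assignment for each visible variable.* Put $W_3=X_{34}\wedge X_{13}$ and $W_4=X_{34}\wedge X_{14}$. By (10) each has excess at most $4\eta$. Their join equals $X_{34}\wedge(X_{13}\vee X_{14})$, so it has excess at most $6\eta$. For $p\notin\{3,4\}$ put
$$U_p=X_{3p}\vee W_3,\qquad V_p=X_{4p}\vee W_4,\qquad W_p=U_p\wedge V_p.$$
Then $U_p$ and $V_p$ have excess at most $6\eta$. Every $W_p$ has visible part $\{p\}$ and excess at most $12\eta$.

*Absorbing the overlaps.* We claim that for $p\ne p'$, the meet $W_p\wedge W_{p'}$ lies below an assignment with empty visible part and excess at most $88\eta$.

Suppose that $X,X'$ have visible parts $\{p\},\{p'\}$, and that $s$ is a third index with neither $\{p,s\}$ nor $\{p',s\}$ equal to $\{1,2\}$. Then
$$X^{(s)}=(X\vee X_{ps})\wedge(X'\vee X_{p's})$$
lies above $X\wedge X'$, has visible part $\{s\}$, and has excess at most $e(X)+e(X')+4\eta$. Starting from $X=W_p$ and $X'=W_{p'}$, there are three cases.

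- If $\{p,p'\}=\{1,2\}$, use $W_1\wedge W_2$.
- If $p,p'\notin\{1,2\}$, use $X^{(1)}\wedge X^{(2)}$.
- If $p\in\{1,2\}$ and $p'\notin\{1,2\}$, choose $s\in\{3,4\}\setminus\{p'\}$ and apply the second case to $X^{(s)}$ and $X'$.

The largest resulting bound is $2(28+12+4)\eta=88\eta$, which proves the claim.

Let $D$ be the join of these assignments over all pairs. Its visible part is empty and $e(D)\le44n^2\eta$. Write $\bar X=X\vee D$, so that $e(\bar X)\le e(X)+e(D)$. By distributivity, $\bar W_p\wedge\bar W_{p'}=D$ for $p\neq p'$, and $\bar U_p\wedge\bar V_p=\bar W_p$. Since $f(\{3\})+f(\{4\})-f(\{3,4\})-f(\emptyset)=1$, the definition of excess and (10) give
$$I(\bar W_3,\bar W_4)\ge1-6\eta-2e(D),\qquad I(\bar U_p,\bar V_p)\le12\eta+2e(D).\tag{11}$$

*Every region misses an index.* Each label set is a chain, so at each variable at most one $\bar W_p$ exceeds $D$. A region $r$ has at most $n-1$ variables. Hence there is $p$ with $\bar W_p=D$ on $r$.

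If $p\in\{3,4\}$, then $I_r(\bar W_3,\bar W_4)=0$. Otherwise, the pairs $(\bar W_3,\bar W_4)$ and $(\bar U_p,\bar V_p)$ both have meet $D$ on $r$, and the second pair lies above the first. Raising an argument without changing the meet cannot decrease $I_r$. Indeed, if $X\le U$ and $U\wedge X'=X\wedge X'$, then
$$I_r(U,X')-I_r(X,X')=I_r(U,X\vee X')\ge0.$$
Applying this twice gives $I_r(\bar W_3,\bar W_4)\le I_r(\bar U_p,\bar V_p)$. Summing over the regions,
$$I(\bar W_3,\bar W_4)\le\sum_{p\notin\{3,4\}}I(\bar U_p,\bar V_p).$$
Together with (11), this gives $1\le12n\eta+2n\,e(D)\le100n^3\eta$. $\square$

A nonnegative function $g$ on a Boolean cube is log-supermodular if $g(y\vee y')g(y\wedge y')\ge g(y)g(y')$. A family of such functions generates a *functional clone* by products, summation over variables and limits. Bulatov et al. (2013) show that arity two suffices to generate the log-supermodular functions of arity three but not those of arity four. They ask whether the whole clone is finitely generated.

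**Corollary 10.** *For every $k\ge3$, the log-supermodular functions of arity at most $k$ do not generate those of arity $k+1$. In particular, the clone of log-supermodular functions is not finitely generated.*

**Proof:** Take $n=k+1$ and the function $2^{-f}$. For strictly positive factors, apply Theorem 9 with $\epsilon=1/\log2$.

Factors with zeros add nothing. If $g$ is log-supermodular and not identically zero, then
$$g_\beta(y)=\max_{y'}g(y')e^{-\beta\|y-y'\|_1}$$
is strictly positive and tends to $g$ as $\beta\to\infty$. It is log-supermodular, being a partial maximum of a log-supermodular function of $(y,y')$. $\square$

## 7 Related work

Perturb-and-MAP models are due to Papandreou and Yuille (2011). Lemma 1 restates the sequential identity of Hazan and Jaakkola (2012). Hazan, Maji and Jaakkola (2013) also replicate variables and average their perturbations. Barvinok and Samorodnitsky (2007) bound the size of a set through one round of random weights, which does not determine its exponential rate. Hashing gives far more accurate reductions from counting to optimization (Ermon et al., 2013), but its parity constraints leave the original family of potentials. To our knowledge, Theorem 4 is the first polynomial time reduction for arbitrary models that preserves this family and has arbitrarily small error per variable.

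The closest result is that of Liu and Yin (2026), for binary log-supermodular models. They start from the same sequential identity, make it concave through the Lovász extension, and optimize over low-degree rules. This yields an arbitrarily small error per variable, and an $\exp(\widetilde O(n^{1/3}))$ time algorithm for approximately counting independent sets in bipartite graphs (#BIS). The approximability of the binary submodular case of Corollary 7 is therefore theirs, and their dependence on $\delta$ is much better than ours. Their concavity requires log-supermodularity, whereas Theorem 4 applies to every model.

Provable variational bounds are also known for dense models (Risteski, 2016; Jain, Koehler and Risteski, 2019), and with multiplicative losses through semidefinite rounding (Li and Risteski, 2016) or tree decompositions (Cosson and Shah, 2021). In Theorem 6 the rounding loss affects only the interactions, and not the entropy or the unary terms.

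When $Y$ is independent of $B$, Lemma 2 is a form of the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012). The new point is that $Y$ may depend on the batches. Our choice of a scale with little mutual information is in the spirit of the entropy decrement argument of Tao (2016). Bounding a selection gain by mutual information follows Russo and Zou (2016), and sampled scenario trees are standard in multistage stochastic optimization (Swamy and Shmoys, 2012).

For $n=4$, the function in Theorem 9 is, up to unary terms, the one that Živný, Cohen and Jeavons (2009) showed to be inexpressible by graph cuts. It is also the standard violator of Ingleton's inequality. Our use of meets is analogous to the derivation of that inequality from common information (Hammer et al., 2000).

## 8 Conclusion and Discussion

We have shown that a constant number of rounds of unary perturbations recovers the entropy of any discrete model, up to an arbitrarily small error per variable. At this accuracy, marginal inference inherits both the algorithms and the limits of MAP inference. For submodular and Potts costs, a structured SVM program on a replicated graph learns a CRF with a guarantee on its true likelihood.

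Three questions remain. The number of copies is doubly exponential in a power of $1/\delta$, and we do not know whether polynomially many rounds suffice. Our error is $\delta n$, so we do not obtain a fully polynomial approximation scheme for $Z$ itself; for attractive models this would settle the complexity of #BIS. Lastly, Corollary 10 excludes expressing all log-supermodular functions through a fixed finite family, but it does not exclude other approximation-preserving reductions to #BIS.
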